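\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Thm}{Theorem}[section]
\newtheorem{Prop}[Thm]{Proposition}
\theoremstyle{definition}
\newtheorem{Def}[Thm]{Definition}
\newtheorem{Exa}[Thm]{Example}

\newcommand{\K}{\mathbf K}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\bN}{\mathbb N}
\newcommand{\bR}{\mathbb R}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cS}{\mathcal S}
\newcommand{\BK}{\mathcal B_{\mathbf K}}
\newcommand{\BS}{\mathcal B_{\mathbf K}^{\#}}

\title{\bf A Short Proof of the Representer Theorem for Vector-valued Reproducing Kernel Banach Spaces with Group Lasso Norms}
\author{Claude}
\date{Autonomous unpublished manuscript}

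\begin{document}
\maketitle

\begin{abstract}
Chen, Zhang and Zhang showed that, in a vector-valued reproducing kernel Banach space with the $\ell_{p,1}$-norm, the linear representer theorems for regularized learning and for minimal norm interpolation both hold exactly when the Lebesgue constants of the kernel are at most one. We prove this by a single cycle of three short implications. The main observation is that minimal norm interpolation is itself an acceptable regularized learning scheme, so it need not be approximated by such schemes. The argument never inverts a kernel matrix, and hence covers singular kernel matrices as well.

\medskip
\noindent{\bf Keywords:} reproducing kernel Banach spaces, group lasso, the representer theorem, minimal norm interpolation, Lebesgue constants
\end{abstract}

\section{Introduction}

A standard way to learn a function from observations $\y$ at finitely many inputs $\x$ is to solve
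\begin{equation}\label{intro}
 \min_{f\in\mathcal F}\ L(f(\x),\y)+\lambda\phi(\|f\|_{\mathcal F}),
\end{equation}
where the loss $L$ measures the misfit and the second term penalizes large norms. When $\mathcal F$ is a reproducing kernel Hilbert space, the representer theorem \cite{KW} confines the search to combinations of kernel functions centred at the inputs.

The lasso \cite{Tib} and the group lasso \cite{YL} obtain sparsity from norms that are not Hilbertian. In a reproducing kernel Banach space (RKBS) with such a norm, the same reduction is possible only for special kernels. The works closest to ours are the following.
\begin{enumerate}
\item Song, Zhang and Hickernell \cite{SZH} constructed scalar-valued RKBSs with the $\ell^1$-norm and identified these kernels by a bound on their Lebesgue constants. Song and Zhang \cite{SZ} extended the result to spaces built from measures.
\item Lin, Song and Zhang \cite{LSZ} treated vector-valued RKBSs with the $\ell^1$-norm.
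\item Chen, Zhang and Zhang \cite{CZZ} treated the $\ell_{p,1}$-norms of multi-task learning, $1\le p\le\infty$, with infinitely many tasks when $p=2$.
\item Wang, Song and Zhang \cite{WSZ} treated scalar-valued spaces with $\ell^p$ coefficient (quasi-)norms.
\end{enumerate}

Our subject is the main result of \cite{CZZ}, namely Corollary 4.1 and Theorem 4.7 there. Its proof has two long parts. One links the Lebesgue constant to interpolation by block matrix inversion, induction on the number of centres, and a density argument. In the scalar setting with $0<p<1$, \cite[Theorem 27]{WSZ} has a shorter route, which tests on a single kernel function and estimates the interpolation operator directly. The other part passes from regularization to interpolation. In \cite{CZZ}, as in \cite{AMP} and still in \cite[Section 3]{WSZ}, one solves a sequence of regularized problems, bounds their minimizers, and shows that a limit interpolates and has least norm. With infinitely many tasks, \cite{CZZ} must also vary the loss along the sequence and estimate tails.

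The aim of this paper is to remove that second part. If $r$ is the infimum of the norms of the interpolants, take $\phi(s)=\max\{s-r,0\}$ in \eqref{intro}, together with a loss that vanishes only at an exact fit. The minimizers are then precisely the minimal norm interpolants, so one representer theorem is a special case of the other. Building the optimal value into a penalty is an old device in constrained optimization \cite{Mor}, although we have not seen it used for this equivalence. For the remaining implications we adapt the direct argument of \cite{WSZ} so that it needs no inverse, and we use the familiar replacement of a function by an interpolant of no larger norm \cite{MP,AMP}.

Sections 2 and 3 set up the spaces. Section 4 proves the representer theorem. Section 5 examines the necessity of the standing assumptions, and Section 6 recovers the relaxed theorem of \cite{CZZ}. Only textbook functional analysis is used.

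\section{Preliminaries and Notations}

Let $1\le p\le\infty$, $1/p+1/q=1$ and $\bN_m:=\{1,\dots,m\}$. As in \cite{CZZ}, $\cB_2:=\ell^2$, and $\cB_p:=(\mathbb C^n,\|\cdot\|_p)$ for $p\ne2$, with $n$ fixed. The spaces $\cB_p$ and $\cB_q$ are dual to each other under $\langle c,u\rangle:=\sum_kc_ku_k$. We write $\cL(\cB_p,\cB_q)$ for the bounded linear operators from $\cB_p$ to $\cB_q$. Each such operator $A$ has a transpose $A^T\in\cL(\cB_p,\cB_q)$ of the same norm, given by $\langle a,A^Tb\rangle=\langle b,Aa\rangle$.

For a nonempty set $X$, let $\ell_{p,1}(X)$ be the Banach space of families $C=(c_t)_{t\in X}$ in $\cB_p$ with
\[
 \|C\|_{p,1}:=\sum_{t\in X}\|c_t\|_p<\infty .
\]
Such a family has countable support. The space $\cB_p^m=\ell_{p,1}(\bN_m)$ is isomorphic to a Hilbert space, so every bounded sequence in it has a weakly convergent subsequence.

A kernel is a map $\K:X\times X\to\cL(\cB_p,\cB_q)$. Sampling points $\x=(x_1,\dots,x_m)$ are always pairwise distinct, and $f(\x):=(f(x_j))_{j\in\bN_m}$. For $\bb\in\cB_p^m$, $t\in X$ and $c\in\cB_p$, put
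\[
 f_{\bb}:=\sum_{i=1}^m\K(x_i,\cdot)b_i,\qquad
 \K[\x]\bb:=f_{\bb}(\x),\qquad
 \K_\x(t)c:=(\K(t,x_j)c)_{j\in\bN_m}.
\]
Thus $\K[\x]:\cB_p^m\to\cB_q^m$ is the operator matrix whose $i$-th column is $\K_\x(x_i)$.

\subsection{Reproducing kernel Banach spaces}

\begin{Def}\label{rkbs}
Let $\cB$ and $\cB^\#$ be Banach spaces of functions $X\to\cB_q$ with continuous point evaluations. They are a \emph{pair of RKBSs with reproducing kernel} $\K$ if there is a bilinear form $(\cdot,\cdot)_\K$ on $\cB\times\cB^\#$ such that, for all $x\in X$ and $c\in\cB_p$, we have $\K(x,\cdot)c\in\cB$, $\K(\cdot,x)^Tc\in\cB^\#$, and
\begin{equation}\label{repro}
 (f,\K(\cdot,x)^Tc)_\K=\langle c,f(x)\rangle,\qquad
 (\K(x,\cdot)c,g)_\K=\langle c,g(x)\rangle\qquad(f\in\cB,\ g\in\cB^\#).
\end{equation}
\end{Def}

The definition in \cite{CZZ} has no transposes. Its two identities, applied to $\K(s,\cdot)a$ and $\K(\cdot,t)b$, force $\langle b,\K(s,t)a\rangle=\langle a,\K(s,t)b\rangle$. So $\K(s,t)^T=\K(s,t)$ is implicit there (it is explicit in \cite{LSZ}), and for such kernels the two definitions agree.

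\subsection{Admissible kernels}

\begin{Def}[\cite{CZZ}]
A kernel $\K$ is \emph{admissible} if it has the following properties.
\begin{enumerate}
\item[\bf(A1)] Every $\K[\x]$ has a bounded inverse.
\item[\bf(A2)] $\kappa:=\sup_{s,t\in X}\|\K(s,t)\|<\infty$.
\item[\bf(A3)] If $C\in\ell_{p,1}(X)$ and $\sum_t\K(t,x)c_t=0$ for all $x\in X$, then $C=0$.
\item[\bf(A4)] $\|\K[\x]^{-1}\K_\x(t)c\|_{p,1}\le\|c\|_p$ for all $\x$, $t\in X\setminus\x$ and $c\in\cB_p$.
\end{enumerate}
\end{Def}

Condition (A4) says that the Lebesgue constants of $\K$ are at most one. For $t=x_i$ its inequality is automatic, since $\K_\x(x_i)$ is a column of $\K[\x]$. Under (A1), therefore, (A4) says exactly that the following holds at every $\x$:
\begin{enumerate}
\item[\bf(A4$^*$)] For all $t\in X$ and $c\in\cB_p$ there is $\bb\in\cB_p^m$ with $\K[\x]\bb=\K_\x(t)c$ and $\|\bb\|_{p,1}\le\|c\|_p$.
\end{enumerate}

\section{Construction of RKBSs}

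Suppose that (A2) and (A3) hold. The first space is
\begin{equation}\label{BK}
 \BK:=\Bigl\{\sum_{t\in X}\K(t,\cdot)c_t:\ C\in\ell_{p,1}(X)\Bigr\},\qquad
 \Bigl\|\sum_{t\in X}\K(t,\cdot)c_t\Bigr\|_{\BK}:=\|C\|_{p,1}.
\end{equation}
The second, $\BS$, is the closed linear span of the functions $\K(\cdot,x)^Tc$ in the Banach space of bounded functions $X\to\cB_q$, with the norm $\sup_t\|g(t)\|_q$. This is the completion taken in \cite[Section 3.2]{CZZ}, and it contains every series $\sum_t\K(\cdot,t)^Tc_t$ with $C\in\ell_{p,1}(X)$. Following \cite{SZ,WSZ}, we define the bilinear form on the whole spaces at once.

\begin{Thm}\label{construction}
If $\K$ satisfies {\rm(A2)} and {\rm(A3)}, then $\BK$ and $\BS$ are a pair of RKBSs with reproducing kernel $\K$ under the form
\[
 \Bigl(\sum_t\K(t,\cdot)c_t,\ g\Bigr)_\K:=\sum_t\langle c_t,g(t)\rangle,
\]
and $|(f,g)_\K|\le\|f\|_{\BK}\|g\|_{\BS}$ for all $f\in\BK$, $g\in\BS$.
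\end{Thm}

\begin{proof}
By (A2), the series $f(x)=\sum_t\K(t,x)c_t$ converges absolutely and $\|f(x)\|_q\le\kappa\|C\|_{p,1}$. By (A3), $f$ determines $C$. Hence $\BK$ is an isometric copy of $\ell_{p,1}(X)$ with continuous point evaluations. The space $\BS$ is complete and has continuous point evaluations by its definition. The bound $|\langle c_t,g(t)\rangle|\le\|c_t\|_p\|g\|_{\BS}$ shows that the form is well defined and obeys the stated inequality. The second identity in \eqref{repro} is immediate, and the first is
\[
 \sum_t\langle c_t,\K(t,x)^Tc\rangle=\sum_t\langle c,\K(t,x)c_t\rangle=\langle c,f(x)\rangle.\qedhere
\]
\end{proof}

\section{The Representer Theorem}

For sampling points $\x$ and observations $\y\in\cB_q^m$, let
\[
 \cS^\x:=\{f_{\bb}:\bb\in\cB_p^m\},\qquad \cI_\x(\y):=\{f\in\BK:f(\x)=\y\}.
\]
Note that $\|f_{\bb}\|_{\BK}=\|\bb\|_{p,1}$. A \emph{minimal norm interpolant} is an element of least norm in $\cI_\x(\y)$. Its existence is not assumed.

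\begin{Def}[\cite{CZZ}]\label{acceptable}
An \emph{acceptable regularized learning scheme} at $\x$ is the problem of minimizing
\[
 J(f):=L(f(\x),\y)+\lambda\phi(\|f\|_{\BK})
\]
over $\BK$, where $\y\in\cB_q^m$, $\lambda>0$, and
\begin{enumerate}
\item[(i)] $L:\cB_q^m\times\cB_q^m\to[0,\infty)$ vanishes on the diagonal and is completely continuous, that is, $L(\bu_k,\bv_k)\to L(\bu,\bv)$ whenever $\bu_k\to\bu$ and $\bv_k\to\bv$ weakly;
\item[(ii)] $\phi:[0,\infty)\to[0,\infty)$ is continuous and nondecreasing, and $\phi(s)\to\infty$ as $s\to\infty$.
\end{enumerate}
\end{Def}

The whole argument is contained in the next theorem, which does not require (A1).

\begin{Thm}\label{cycle}
Let $\K$ satisfy {\rm(A2)} and {\rm(A3)}, and fix $\x$. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] Condition {\rm(A4$^*$)} holds at $\x$.
\item[\rm(b)] Every acceptable regularized learning scheme at $\x$ has a minimizer in $\cS^\x$.
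\item[\rm(c)] Whenever $\cI_\x(\y)\ne\emptyset$, there is a minimal norm interpolant that lies in $\cS^\x$.
\end{enumerate}
\end{Thm}

\begin{proof}
(a)$\Rightarrow$(b). Let $f=\sum_t\K(t,\cdot)c_t\in\BK$. For each pair $(t,c_t)$ take $\bb_t$ from (A4$^*$). The series $\bb:=\sum_t\bb_t$ converges absolutely, and
\[
 \|\bb\|_{p,1}\le\sum_t\|c_t\|_p=\|f\|_{\BK},\qquad
 \K[\x]\bb=\sum_t\K_\x(t)c_t=f(\x).
\]
Hence $J(f_{\bb})\le J(f)$, and it suffices to minimize
\[
 J(f_{\bb})=L(\K[\x]\bb,\y)+\lambda\phi(\|\bb\|_{p,1})
\]
over $\cB_p^m$. Since $L\ge0$ and $\phi(s)\to\infty$, a minimizing sequence is bounded, so a subsequence converges weakly. The first term passes to the limit by complete continuity. The second is weakly lower semicontinuous, because its nonempty sublevel sets are closed balls. The weak limit is therefore a minimizer.

(b)$\Rightarrow$(c). Let $r:=\inf\{\|f\|_{\BK}:f\in\cI_\x(\y)\}$. Writing $u_{j,k}$ for the $k$-th coordinate of $u_j\in\cB_q$, take
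\[
 L(\bu,\bv):=\sum_{j=1}^m\sum_k2^{-k}|u_{j,k}-v_{j,k}|,\qquad
 \phi(s):=\max\{s-r,0\},\qquad\lambda:=1.
\]
Weakly convergent sequences are bounded and converge in each coordinate, so $L$ is completely continuous by dominated convergence. The scheme is thus acceptable. Since $J\ge0$, and $J(f)=\|f\|_{\BK}-r$ on $\cI_\x(\y)$, we have $\inf J=0$. By (b), some $f\in\cS^\x$ has $J(f)=0$. This says that $f(\x)=\y$ and $\|f\|_{\BK}\le r$.

(c)$\Rightarrow$(a). The function $\K(t,\cdot)c$ has norm $\|c\|_p$ and interpolates $\y:=\K_\x(t)c$. A minimal norm interpolant $f_{\bb}\in\cS^\x$ of these data therefore satisfies $\K[\x]\bb=\K_\x(t)c$ and $\|\bb\|_{p,1}\le\|c\|_p$.
\end{proof}

Adding (A1) gives the theorem of Chen, Zhang and Zhang.

\begin{Thm}\label{main}
Let $1\le p\le\infty$ and let $\K$ satisfy {\rm(A1)--(A3)}. Then $\BK$ and $\BS$ are a pair of RKBSs with reproducing kernel $\K$, we have $|(f,g)_\K|\le\|f\|_{\BK}\|g\|_{\BS}$, and the following are equivalent.
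\begin{enumerate}
\item[\rm(a)] $\K$ satisfies {\rm(A4)}, that is, $\K$ is admissible.
\item[\rm(b)] For every $\x$, every acceptable regularized learning scheme at $\x$ has a minimizer of the form $\sum_{i=1}^m\K(x_i,\cdot)b_i$ with $b_i\in\cB_p$.
\item[\rm(c)] For every $\x$ and every $\y\in\cB_q^m$, there is a minimal norm interpolant of this form.
\end{enumerate}
\end{Thm}

\begin{proof}
Under (A1), every $\cI_\x(\y)$ is nonempty, and (A4) means that (A4$^*$) holds at every $\x$. Apply Theorems \ref{construction} and \ref{cycle}.
\end{proof}

\section{Necessity of Admissibility}

Theorem 4.7 of \cite{CZZ} ends with a converse, which asserts that only admissible kernels give spaces with the above properties. What is proved there is the necessity of (A4) under (A1)--(A3), and this is part of Theorem \ref{main}. For completeness we settle the other three conditions. First, (A2) and (A3) are forced by the construction.

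\begin{Prop}
Let $\K$ be any kernel. Suppose that, for every $C\in\ell_{p,1}(X)$, the sums $\sum_t\K(t,\cdot)c_t$ and $\sum_t\K(\cdot,t)^Tc_t$ converge pointwise and the latter is a bounded function. Suppose also that the norm in \eqref{BK} is well defined. Then {\rm(A2)} and {\rm(A3)} hold.

If, moreover, every acceptable scheme has a minimizer in the corresponding $\cS^\x$, then {\rm(A4$^*$)} holds at every $\x$. In that case $\K$ is admissible as soon as it satisfies {\rm(A1)}.
\end{Prop}

\begin{proof}
If $C$ represents the zero function, then $\|C\|_{p,1}=\|0\|_{\BK}=0$. This is (A3). Suppose that $\|\K(s_k,t_k)\|\to\infty$, and let $Z:=\{t_k:k\in\bN\}$. For $s\in X$ define $U_sC:=\sum_{t\in Z}\K(s,t)^Tc_t$ on $\ell_{p,1}(Z)$. Each $U_s$ is a pointwise limit of a sequence of bounded operators, so it is bounded by the uniform boundedness principle. By hypothesis $\sup_s\|U_sC\|_q<\infty$ for every $C$, so the same principle gives $\sup_s\|U_s\|<\infty$. This contradicts $\|U_{s_k}\|\ge\|\K(s_k,t_k)\|$ and proves (A2). The rest follows from Theorem \ref{cycle}.
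\end{proof}

Condition (A1), without which (A4) has no meaning, cannot be deduced. It must be read as a standing hypothesis in the converse of \cite{CZZ}, as the next example shows.

\begin{Exa}
Let $X=\bN\cup\{\infty\}$, and let $I:\cB_p\to\cB_q$ be the identity on coordinates. Put $\K(t,x):=I$ if $x\in\bN$ and $x\le t$, and $\K(t,x):=0$ otherwise. Clearly (A2) holds. If $f=\sum_t\K(t,\cdot)c_t$ vanishes, then $Ic_x=f(x)-f(x+1)=0$ for $x\in\bN$, and then $Ic_\infty=f(1)=0$. So (A3) holds.

Given $\x$ and $t$, let $x_i$ be the largest finite sampling point not exceeding $t$. Then $\K_\x(t)=\K_\x(x_i)$ is a column of $\K[\x]$. If there is no such point, then $\K_\x(t)=0$. In both cases (A4$^*$) holds. By Theorems \ref{construction} and \ref{cycle}, the kernel gives a pair of RKBSs in which every acceptable scheme has a minimizer in $\cS^\x$. Yet (A1) fails, because $\K(\infty,\infty)=0$.
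\end{Exa}

\section{A Relaxed Linear Representer Theorem}

A single well-chosen scheme also handles Lebesgue constants larger than one. This time it is an exact penalty, in the spirit of \cite{Zan}. The result below contains Lemma 6.1 and Theorem 6.2 of \cite{CZZ}. Its scalar analogue for quasi-norms is \cite[Lemma 26 and Theorem 27]{WSZ}.

\begin{Thm}
Let $\K$ satisfy {\rm(A1)--(A3)}, and fix $\x$, $\beta\ge1$ and $\lambda>0$. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] $\|\K[\x]^{-1}\K_\x(t)c\|_{p,1}\le\beta\|c\|_p$ for all $t\in X$ and $c\in\cB_p$.
\item[\rm(b)] $\|\K[\x]^{-1}f(\x)\|_{p,1}\le\beta\|f\|_{\BK}$ for all $f\in\BK$.
\item[\rm(c)] For every $\y$ and every loss $L$ as in Definition \ref{acceptable},
\[
 \inf_{f\in\cS^\x}\bigl\{L(f(\x),\y)+\lambda\|f\|_{\BK}\bigr\}
 \le\inf_{f\in\BK}\bigl\{L(f(\x),\y)+\lambda\beta\|f\|_{\BK}\bigr\}.
\]
\end{enumerate}
\end{Thm}

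\begin{proof}
For (a)$\Rightarrow$(b), apply $\K[\x]^{-1}$ to $f(\x)=\sum_t\K_\x(t)c_t$ and use the triangle inequality. For (b)$\Rightarrow$(c), compare $f$ with $f_{\bb}$, where $\bb=\K[\x]^{-1}f(\x)$.

For (c)$\Rightarrow$(a), let $\y:=\K_\x(t)c$ and $\ba:=\K[\x]^{-1}\y$. Choose a linear functional $\psi$ of norm one on $\cB_p^m$ with $\psi(\ba)=\|\ba\|_{p,1}$, and take the completely continuous loss $L(\bu,\bv):=\lambda|\psi(\K[\x]^{-1}(\bu-\bv))|$. Since
\[
 |\psi(\bb-\ba)|+\|\bb\|_{p,1}\ge|\psi(\ba)|\qquad(\bb\in\cB_p^m),
\]
the left side of (c) is at least $\lambda\|\ba\|_{p,1}$. Taking $f=\K(t,\cdot)c$ shows that the right side is at most $\lambda\beta\|c\|_p$.
\end{proof}

The case $\beta=1$ shows that nothing was lost by using a regularizer with a flat part in Section 4. Condition (A4) is already forced by the schemes with the plain group lasso penalty $\phi(s)=s$ and any one value of $\lambda$.

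\end{document}
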